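# Real-Time Search with Commuting Moves: Power Laws for the Value of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how solution cost depends on the search horizon when different move sequences lead to the same state. Our model is a lattice with $b\ge2$ commuting, irreversible moves and independent, identically distributed, bounded edge costs. We assume that the optimal cost per move exceeds the least possible edge cost, as it does for every continuous distribution. We prove that every agent with horizon $d$ overpays by at least an inverse power of $d$ per move, whatever its decision rule, memory and computation. We also show that a tapered version of minimin overpays by only $O(\sqrt{\log d/d})$. For the planar grid with exponentially distributed rewards we find the exact order: the best agent loses $\Theta(d^{-2/3})$ per move. Finally, on that grid, the least loss attainable by examining $B$ states per move lies between the orders $B^{-2}$ and $B^{-1}$, so full-width lookahead is polynomially wasteful.

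## 1 Introduction

Korf [1] gave up optimal solutions in exchange for a bounded search horizon, and found by experiment that solutions generally improve as the horizon grows. This leaves the question of how quickly they can improve. His analytic model was the random tree of Karp and Pearl [2]. On such trees, Pemberton and Korf [3] showed that minimin is not the best decision rule, and Pemantle [4] bounded the search needed for a nearly optimal path. In puzzles and on grids, however, paths merge, and sibling subproblems are not independent.

We therefore keep the random costs and let the moves commute, which turns the tree into a lattice. The closest earlier work we know is by Ma and Karaman [5], who showed that planning one window at a time approaches the optimum when rewards are light-tailed. We know of no earlier quantitative lower bound that covers all agents. It was conceivable that a clever agent could converge exponentially fast in the horizon, as happens in linear-quadratic control [6].

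We rule this out for every $b\ge 2$ and every bounded cost distribution whose optimal cost per move exceeds its least value. We then obtain matching bounds for exponential rewards in the plane. The difficulty in both lower bounds is that the agent chooses where it goes, so the costs around it are not typical ones.

## 2 Lookahead on a Lattice

The states are the points of $\mathbb Z^b$, and a move adds one to one coordinate. The *level* of a state is the sum of its coordinates. *Layer* $u$ is the set of edges from level $u$ to level $u+1$. The agent starts at the origin and must reach level $N$.

Until Section 5, edge costs are independent, lie in $[0,1]$, and have distribution function $F$ and mean $\mu$. After subtracting a constant, we may take $0$ to be the lowest point of the support. Let $V_n(x)$ be the least cost of $n$ moves from $x$, and let $V_n=V_n(0)$. The sequence $EV_n$ is subadditive. Hence $\gamma=\lim EV_n/n$ exists, and $EV_n\ge\gamma n$.

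We assume $\gamma>0$. A first-moment bound shows that this holds whenever $bF(0)<1$. That includes every continuous $F$, and the zero-one costs of [1] when a zero has probability below $1/b$. The assumption implies $\gamma\le EV_1<\mu$.

An agent with *horizon* $d$ occupies a state $x_t$ at time $t$, and sees the costs on all paths of $d$ moves from $x_t$. It may flip coins, remember everything and compute without limit, but it knows nothing about unseen costs beyond their distribution. If $C_N$ is the infimum of the expected cost over all such agents, the optimal *regret* is
$$r(d)=\liminf_{N\to\infty}C_N/N-\gamma .$$
It is nonincreasing in $d$. The letters $c$ and $C$ denote positive constants that may depend on $b$ and $F$. We use three elementary facts.

**Concentration.** Changing one layer changes $V_n$ by at most one. By the method of bounded differences [7], $Ee^{\lambda(V_n-EV_n)}\le e^{\lambda^2n/8}$ for all real $\lambda$. In particular, each tail of $V_n-EV_n$ beyond $s$ has probability at most $e^{-2s^2/n}$.

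**Refreshing.** The state $x_t$ depends only on the coins and on the layers below $t+d$. If we resample layers $t,\dots,t+d-1$, then all layers from $t$ onward are independent of $x_t$. No path changes in cost by more than $d$.

**Unseen edges.** Every edge that the agent sees in layer $u$ starts at a state reachable from $x_{\max(0,u-d+1)}$. There are at most $w=bd^{b-1}$ such edges. Each starts at a state whose first coordinate differs from that of $x_u$ by less than $d$. Call the coins and all seen costs the agent's *record*. Given the record, the unseen costs are still independent with distribution $F$.

## 3 Tapered Minimin

Minimin finds the cheapest path of $d$ moves and executes its first move. *Tapered minimin* does the same, except that it gives the $i$th edge of a path the weight $d-i+1$. It needs no knowledge of $F$. This linear taper was introduced for model predictive control by Schwenkel et al. [8].

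**Theorem 1** *For $d\ge2$, the regret of tapered minimin is at most $C\sqrt{\log d/d}$.*

**Proof:** We begin with a standard estimate of the kind due to Alexander [9]. For $\lambda>0$, let $Z$ be the sum, over states $y$ reachable in $k$ moves, of $E\exp(-\lambda\cdot\text{least cost to }y)$. By concentration,
$$Z\le(k+1)^b\exp(-\lambda EV_k+\lambda^2k/8).$$
Cutting paths at levels $k,2k,\dots$ gives $Ee^{-\lambda V_{jk}}\le Z^j$. Jensen's inequality and $j\to\infty$ then give $-\lambda\gamma k\le\log Z$. Optimizing $\lambda$ yields $EV_k-\gamma k\le\sqrt{bk\log(k+1)}$.

Put $\chi=1/2$ and fix a time $t$. Let $K$ be the largest value of $|V_k(y)-\gamma k|/k^\chi$, over $1\le k\le d$ and over states $y$ of level at least $t$ within $2d$ moves of $x_{\max(0,t-d)}$. The latter state is independent of the layers involved. A union bound therefore gives $EK\le C\sqrt{\log d}$.

For any path, let $S_k$ be the cost of its first $k$ moves minus $\gamma k$. A tapered search of depth $j$ minimizes $S_1+\dots+S_j$. Consider such a search within the current horizon, and put $f=Kj^\chi$. Every path has $S_k\ge-f$. The cheapest untapered path has $S_k\le2f$, as we see by subtracting its last $j-k$ moves.

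The tapered optimum thus has $\sum S_k\le2jf$, and so it has $S_k\le5f$ for some $k>j/2$. Its remaining moves form a tapered optimum of depth $j-k$. Repeating this argument, the path chosen at time $t$ satisfies
$$S_d\le5K\sum_{i\ge0}(d/2^i)^\chi\le CKd^\chi.$$

Let $\Phi_t=S_1+\dots+S_d$ for that path. Extend it by an unseen edge in the first direction and delete its first edge. The result is a candidate at time $t+1$, so
$$(d+1)S_1\le\Phi_t-\Phi_{t+1}+S_{d+1}.$$
Here $S_1$ is the excess cost of the executed move, and $ES_{d+1}\le Cd^\chi EK+C$. When we average over $t$, the terms $\Phi_t$ telescope. The regret is at most $Cd^{\chi-1}(1+\sup_tEK)$. ∎

## 4 Limits of Lookahead

We now show that no decision rule converges faster than a power of the horizon.

**Theorem 2** *For each $b\ge2$ there is an exponent $A$ with the following property. For every cost distribution on $[0,1]$ with least value $0$ and $\gamma>0$, there is $c>0$ such that $r(d)\ge cd^{-A}$ for all $d$.*

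The idea is that an agent sees only a thin tube, so its cost must fluctuate widely. If its mean cost is nearly optimal, it must sometimes do much better than $\gamma$ per move. Equally lucky paths then occur outside the tube, where the agent misses them. Throughout the proof we may assume that $d$ is large.

### 4.1 Fluctuation of an Agent's Cost

The first step is a change of measure, related to the variance bounds of Newman and Piza [10]. We apply it only to the edges that the agent sees.

**Lemma 1** *If $R$ is the cost of the first $m$ moves of an agent with horizon $d$, then $E(R-\gamma m)^+\ge c\,m^{3/7}w^{-4/7}$.*

**Proof:** The agent can simulate the layers from $m$ onward, so we may assume that it sees at most $wm$ edges. For $0\le\eta\le1$, let $E_\eta$ refer to costs with distribution function $(1-\eta)F+\eta F^2$. These are stochastically larger than the original costs. Their density relative to $F$ is $1+\eta\psi$, where $|\psi|\le1$ and $E\psi=0$.

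As a function of one cost $\omega_e$, the value $V_m$ is a constant plus $\min(\omega_e,\tau_e)$, where $\tau_e$ depends on the other costs. Differentiating the product measure gives
$$\frac{\partial}{\partial\eta}E_\eta V_m=\sum_eE_\eta\int_0^{\tau_e^+}F(s)(1-F(s))\,ds .$$
An optimal path has at least $V_m-\gamma m/2$ edges of cost at least $\gamma/2$, and each of them has $\tau_e\ge\gamma/2$. Also $0<F(s)<1$ for $0<s<\gamma$. The derivative is therefore at least $cm$, and
$$E_\eta R\ge E_\eta V_m\ge\gamma m+c\eta m.$$

Let $\Lambda$ be the product of $1+\eta\psi(\omega_e)$ over the seen edges. This is the likelihood ratio of the record. Revealing those edges one at a time gives $E\Lambda^8\le(1+2^8\eta^2)^{wm}$. Take $\eta=(wm)^{-1/2}$. Hölder's inequality and $R\le m$ give
$$c\sqrt{m/w}\le E[(R-\gamma m)^+\Lambda]\le Cm^{1/8}\big(E(R-\gamma m)^+\big)^{7/8}.\qquad∎$$

Fix $m=w^{10}$. If $r(d)\ge1/m$ there is nothing to prove, so suppose that $r(d)<1/m$. Then some agent, in a long run, has a block of $m$ moves with expected cost at most $\gamma m+2$.

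A new agent can imitate this block from the origin. It simulates the earlier history and the first $d$ layers of the block privately, and uses the real costs thereafter. Its cost $R$ satisfies $ER\le\gamma m+d+2$. Combining this with Lemma 1 gives
$$\gamma m\le ER\le\gamma m+d+2,\qquad E(\gamma m-R)^+\ge c\,w^{26/7}.\tag{1}$$

### 4.2 Three or More Moves

When $b\ge3$, there is room to place a second path almost entirely outside the tube. Run the agent of (1) on two independent lattices, with costs $R$ and $R'$. Let $a=\lceil w^{11/3}\rceil$. Independently choose $y=(i,j,2a-i-j,0,\dots,0)$, with $i$ and $j$ uniform in $\{0,\dots,a-1\}$.

Form a third lattice as follows. Keep the costs seen in the first run. On all other edges, use the costs of the second lattice translated by $y$. The resulting costs are independent with distribution $F$.

Let $X$ count the edges of the translated second path that were seen in the first run. Each edge of that path has $a^2$ equally likely positions in its layer, so $EX\le wm/a^2$. In the third lattice we may follow the first path, or walk to $y$ and follow the second. Hence
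$$\gamma m\le EV_m\le E\min(R,R')+2a+EX.$$
By Jensen's inequality, $E\min(R,R')\le ER-E(ER-R)^+$. With (1), this gives
$$0\le d+2-c\,w^{26/7}+Cw^{11/3},$$
which is false for large $d$ because $26/7>11/3$. Thus $r(d)\ge w^{-10}$, and Theorem 2 holds for $b\ge3$.

### 4.3 Two Moves

In the plane a randomly placed path meets the tube too often. Instead we find a lucky path that stays on one side of it. This has only polynomially small probability, so we first show that even rare missed opportunities contribute to the regret.

Call $(s,\ell)$ a *mistake* if some path of $\ell$ moves from $x_s$ costs at least $3d$ less than the agent's next $\ell$ moves.

**Lemma 2** *In a run of $N$ moves, the expected number of mistakes with $\ell\le\ell_0$ is at most $\ell_0^2\,E(\text{agent's cost}-V_N)$.*

**Proof:** Let $J(x)$ be the least cost from $x$ to level $N$. Charge each move its cost plus $J(x_{t+1})-J(x_t)$. The charges are nonnegative, and their sum is the agent's cost minus $V_N$.

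Suppose $(s,\ell)$ is a mistake whose cheaper path ends at $y$. The $\ell$ moves concerned are charged at least $3d+J(x_{s+\ell})-J(y)$ in total. The mistake and both endpoints are determined by the coins and the layers below $s+\ell+d$. Given these, refreshing shows that both values of $J$ have expectation within $d$ of $EV_{N-s-\ell}$.

The expected charge on these moves is therefore at least $d$ times the probability of the mistake. Each move belongs to at most $\ell_0^2$ pairs $(s,\ell)$. ∎

Next we choose a scale. The *gain* of a path is $\gamma$ times its number of moves, minus its cost. Let $H_n$ be the largest gain of a path of at most $n$ moves from the origin, and define
$$q(n)=\sup\{q:P(H_n\ge q)\ge n^{-3}\}.$$
Then $P(H_n\ge q(n))\ge n^{-3}\ge P(H_n>q(n))$, and $q(n)$ is nondecreasing.

Concentration gives $q(n)\le\sqrt{2n\log n}$. On the other hand, (1) gives $EH_m\ge2d^3$. Since $H_m\le m$, it follows that $q(m)\ge d^3$.

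It is impossible for $q$ to grow by a factor above $5/2$ in each of the first $\lceil3\ln m\rceil$ quadruplings of $m$, since that would violate the upper bound. So there is an $n$ with $m\le n\le m^6$ such that
$$q:=q(n)\ge d^3,\qquad q(4n)\le\tfrac52q.\tag{2}$$
Comparisons between joined lucky paths and sublinear fluctuations also appear in [11]. Put $L=4n$ and $T=L^2$.

**Lemma 3** *If $Z_0,\dots,Z_T$ are integers with $|Z_{t+1}-Z_t|\le1$, then for some $s\le T-L$ the value $Z_s$ is a minimum or a maximum of $Z_s,\dots,Z_{s+L}$.*

**Proof:** Otherwise every $s\le T-L$ is followed within $L$ steps by both a larger and a smaller value. The overall maximum and minimum then differ by at least $2T/L=2L$. But both must occur after time $T-L$, so they differ by less than $L$. ∎

Fix any path of $T$ moves, with first coordinates $z_0,\dots,z_T$. For $s\le T-L$, say that another path *fits* $(s,+)$ if it has $\ell\le L$ moves and, for every $i\le\ell$, its first $i$ moves raise the first coordinate by at least $z_{s+i}-z_s$. Define fitting $(s,-)$ in the same way, with "at most" in place of "at least".

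**Lemma 4** *For every fixed path of $T$ moves there are a time $s$ and a sign such that, with probability at least $cn^{-18}$, some path from the origin fits them and has gain at least $3q$.*

**Proof:** When $H_n\ge q$, define the *piece* at the origin to be a path with the fewest moves among those of gain at least $q$. Ties are broken by a fixed rule. A piece has between $1$ and $n$ moves. Its proper initial segments gain less than $q$, so each of its final segments has nonnegative gain.

Join an infinite sequence of independent pieces, each conditioned to exist. Apply Lemma 3 to the first coordinate of this path minus $z_t$. From the resulting time $s$, take the rest of the current piece and the next three pieces. This segment has at most $L$ moves, gains at least $3q$, and fits $s$ with one of the two signs.

Call four consecutive pieces *good* if they have a final segment that starts in the first piece, gains at least $3q$, and fits some time and sign. We have shown that one of the first $T$ quadruples is always good. The quadruples have the same distribution, so each is good with probability at least $1/T$.

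Now work in a single unconditioned lattice. Take the piece at the origin, then the piece at its endpoint, and so on. A piece is determined by the layers below its endpoint. Hence four pieces exist with probability at least $n^{-12}$, and given this they are independent copies of a piece.

With probability at least $n^{-12}/T$, then, a fitting path of gain at least $3q$ starts at one of the at most $n^2$ reachable states below level $n$. There are at most $2T$ choices of time and sign. Select the most likely starting state, time and sign, and translate that state to the origin. The probability is at least $n^{-14}/(2T^2)=cn^{-18}$. ∎

**Proof of Theorem 2 for $b=2$:** Consider any agent with horizon $d$, and put $h=d^2$. Divide its run into disjoint stretches, each made of $h$ preliminary moves followed by a *window* of $T$ moves. We claim that each stretch contains a mistake with $\ell\le L+h$, with probability at least $cn^{-18}$.

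Call a time $s$ in the window *straight* if one of the two directions occurs fewer than $d$ times in the preceding $h$ moves. There are two cases.

First suppose that a straight time exists with probability at least $1/2$. Put $\zeta=(\mu-\gamma)/4$, and refresh the lattice at time $s-h$. There are at most $2(h+1)^d$ sequences of $h$ moves that make $s$ straight. By Hoeffding's inequality, all of them cost at least $(\mu-\zeta)h$, except with probability $e^{-cd^2}$. With a similar exception, the cheapest path of $h$ moves costs at most $(\gamma+2\zeta)h$.

Undoing the refreshing leaves a saving of at least $\zeta h-2d\ge3d$. Since $T$ is polynomial in $d$, a union bound over $s$ shows that a mistake occurs with probability at least $1/4$.

Now suppose that, with probability at least $1/2$, no time is straight. By refreshing and (2), the chance that a path of at most $L$ moves from $x_s$ gains more than $\frac52q+d$ is at most $L^{-3}$. So with probability at least $1/4$ the agent's record has two properties:

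- No time in the window is straight.
- No segment of at most $L$ of the agent's moves in the window gains more than $\frac52q+d$.

Condition on such a record, for the entire run. Apply Lemma 4 to the agent's path in the window to obtain a time $s$ and a sign. Let $y=x_s\pm(d,-d)$, using that sign. Since $s$ is not straight, $y$ is reachable from $x_{s-h}$, at a cost of at most $h$.

Every fitting path from $y$ keeps its first coordinate at least $d$ away from the agent's. It therefore uses only unseen edges. By Lemma 4, with conditional probability at least $cn^{-18}$, one of these paths gains at least $3q$. Walking from $x_{s-h}$ to $y$ and following that path saves at least
$$3q-(\tfrac52q+d)-h\ge3d.$$
This proves the claim.

There are at least $cN/n^2$ stretches, and $L+h\le5n$. Lemma 2 shows that the agent's expected cost exceeds $EV_N\ge\gamma N$ by at least $cNn^{-22}$. Since $n\le(2d)^{60}$, the theorem follows. ∎

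## 5 A Solvable Grid

The exponents in Theorems 1 and 2 are far apart. We can close the gap in a related model whose optimal paths are well understood.

Let $b=2$, and let each state pay an independent exponential reward of mean one when it is entered. Costs are the negatives of the rewards, so they are no longer bounded. An agent sees the rewards within $d$ moves, and regret is defined as before. The optimal reward per move is $2$.

The *offset* of a state is its first coordinate minus its second. Let $G(x,y)$ be the largest reward of a path from $x$ to $y$, and let $M_n$ be the largest reward of $n$ moves from the origin. We use three published results.

- **(F1)** If $y$ is $n$ moves from $x$ and their offsets differ by $z$, with $|z|\le n/2$, then $P(|G(x,y)-n-\sqrt{n^2-z^2}|\ge sn^{1/3})\le Ce^{-cs}$. See [12, 13], and [14, Theorem 4.1].
- **(F2)** The variable $(M_n-2n)/n^{1/3}$ converges in distribution to a positive multiple of the Tracy–Widom GOE law, whose mean is negative [15].
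- **(F3)** For large even $n$, the best path from the origin to $(n/2,n/2)$ whose offsets stay within $2n^{2/3}$ of zero has expected reward at least $2n-Cn^{1/3}$ [14, Theorem 4.2].

From (F1) we get, for every $|z|\le n$,
$$EG(x,y)\ge2n-Cn^{1/3}-8z^2/n.\tag{3}$$
For $|z|>n/2$ this is trivial, since the right side is negative.

### 5.1 The Exact Order of the Regret

A *slab* consists of $d$ consecutive layers. Put $\rho=d^{2/3}$. The following estimate is of a standard type, and its proof uses a device from [16].

**Lemma 5** *Let $d$ be large. For each slab and each real $z_0$ there is a variable $\xi\ge0$, depending only on that slab, with $Ee^{c\xi}\le C$. Every path across the slab that starts at offset $z$ and changes its offset by $\pm W\rho$ has reward at most*
$$2d+d^{1/3}\big(\xi+|z-z_0|/\rho-W^2/12\big).$$

**Proof:** For each integer $i$, choose a state $a_i$ lying $d$ levels before the slab and a state $a'_i$ lying $d$ levels after it. Let both have offset within one of $z_0+i\rho$. Suppose the path runs from $u$ to $v$, and round their offsets to $z_0+i\rho$ and $z_0+j\rho$.

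We have $G(a_i,a'_j)\ge G(a_i,u)+G(u,v)+G(v,a'_j)$. Conditioning on the slab and using (3),
$$G(u,v)\le E[G(a_i,a'_j)\mid\text{slab}]-4d+Cd^{1/3}.$$
The offsets of $a_i$ and $a'_j$ differ by some $\Delta$ with $(W-2)\rho\le|\Delta|\le3d/2$. By (F1) and Jensen's inequality, the conditional expectation is at most $6d-\Delta^2/(6d)+d^{1/3}\xi_{ij}$, where $Ee^{c\xi_{ij}}\le C$.

By a union bound, $\xi'=\sup_{i,j}(\xi_{ij}-|i|-|j-i|)^+$ also has a bounded exponential moment. Finally, $|i|\le|z-z_0|/\rho+1$ and $|j-i|\le W+1$. Taking $\xi=\xi'+C$ proves the lemma. ∎

In particular, $(M_n-2n)/n^{1/3}$ has uniformly exponential tails, the lower tail coming from (F1). With (F2), this gives a constant $\kappa>0$ such that, for large $n$,
$$EM_n\le2n-\kappa n^{1/3}.\tag{4}$$

Thus a search from a fresh state falls short by order $n^{1/3}$. An agent might hope to avoid this loss by always standing at a favorable state. We show that its advantage is only of order $d^{1/3}$, so the loss recurs every $O(d)$ moves.

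**Theorem 3** *On the planar grid with exponential rewards,*
$$c\,d^{-2/3}\le r(d)\le C\,d^{-2/3}.$$
*The upper bound is attained by executing the whole minimin path before searching again. Tapered minimin has regret $O(d^{-2/3}\log d)$.*

**Proof:** Executing whole paths earns $EM_d\ge2d-Cd^{1/3}$ per $d$ moves. For tapered minimin, the proof of Theorem 1 applies with $\chi=1/3$, because the exponential tails give $EK\le C\log d$.

For the lower bound we may take $d$ large and $N$ a multiple of $d$. Let $R_k$ be the agent's reward between levels $kd$ and $(k+1)d$. Let $W_k\rho$ be the absolute change in its offset there, with $W_{-1}=0$.

The state $x_{(k-1)d}$ is independent of slab $k$. Apply Lemma 5 with $z_0$ equal to its offset, or with $z_0=0$ when $k=0$. This gives
$$ER_k\le2d+d^{1/3}\big(C+EW_{k-1}-EW_k^2/12\big).$$
Let $\bar R$ and $U$ be the averages over $k$ of $ER_k$ and $EW_k^2$. If $\bar R\le2d-d^{1/3}$ we are done. Otherwise, averaging gives $U/12\le C+1+\sqrt U$, so $U\le C$.

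Now fix an integer $p$, and resample the rewards in slab $k$ without changing the agent's path. In the resampled grid, all rewards beyond level $kd$ are independent of $x_{kd}$. One available route takes the best new path from $x_{kd}$ to $x_{(k+1)d}$, and then follows the agent through $p-1$ further slabs. Its expected reward is at most $EM_{pd}$.

The new rewards are independent of both endpoints, so (3) applies to the first part of this route. With (4), we obtain
$$\sum_{i=1}^{p-1}ER_{k+i}\le2(p-1)d-d^{1/3}\big(\kappa p^{1/3}-C-8EW_k^2\big).$$
Average this over $k$. The end terms vanish as $N\to\infty$. Since $U\le C$, we can choose a constant $p$ for which the averaged parenthesis is at least one. Then $\bar R\le2d-d^{1/3}/(p-1)+o(1)$, and dividing by $d$ completes the proof. ∎

### 5.2 Computation per Move

Full-width lookahead on this grid examines order $d$ new states per move. By Theorem 3, a budget of $B$ states per move therefore leaves it with regret at least $cB^{-2/3}$. A long, narrow search does polynomially better. The loss from confining a path to a strip is already understood [14, 17]. The new part of the next theorem is the lower bound, which allows states to be examined in any order.

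**Theorem 4** *On the planar grid with exponential rewards, for each $B\ge1$ there is an agent that uses $O(B)$ operations per move and has regret $O(1/B)$. Every algorithm that examines at most $BN$ rewards in choosing $N$ moves has regret at least $c/B^2$, even with no horizon and no commitment to moves.*

**Proof:** Place subgoals on the diagonal every $n$ levels, with $n$ even and of order $B^{3/2}$. While walking to one subgoal, compute the best path to the next within the strip of (F3), by dynamic programming. This takes $O(n^{2/3})$ operations per move and loses $O(n^{-2/3})$ per move.

For the lower bound, let $d$ be a large parameter and extend the path so that $d$ divides $N$. Round the offset of any path at level $kd$ to $i_k\rho$. By Lemma 5, its reward in slab $k$ is at most
$$2d+d^{1/3}\big(\xi_{k,i_k}+1-((|i_{k+1}-i_k|-1)^+)^2/12\big),$$
where variables from different slabs are independent. Take $\lambda=cd^{-1/3}$ and sum over all sequences $(i_k)$. This gives
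$$\log Ee^{\lambda(M_N-2N)}\le CN/d.$$

With $N$ further examinations, we may assume that the algorithm examines its own path. Run it on the rewards divided by $1+\eta$. Let $Q$ be the distribution under which each examined reward is exponential with mean $1+\eta$, while all others have mean one.

If $R$ is the algorithm's reward in the original problem, then $E_QM_N\ge(1+\eta)ER$. The relative entropy $D$ of $Q$ from the original distribution is at most $(B+1)N\eta^2/2$. The entropy inequality $E_QY\le D+\log Ee^Y$ now gives
$$(1+\eta)ER/N\le2+C_1d^{-2/3}+C_1B\eta^2d^{1/3},$$
for a constant $C_1$ that we may take large. Choose $d=\lceil(4C_1^2B)^3\rceil$ and $\eta=2C_1d^{-2/3}$. The right side is then at most $2+\eta$. Hence the regret is at least $\eta/(1+\eta)\ge c/B^2$. ∎

## 6 Conclusions

When moves commute, costs are bounded and independent, and the optimum exceeds the least edge cost, the price of a finite horizon lies between two inverse powers of that horizon. Tapered minimin achieves an inverse power while committing to one move at a time. On the planar grid with exponential rewards the exact power is $2/3$, and no decision rule beats executing the whole minimin path by more than a constant factor in regret. On that grid, narrowing the search is polynomially more valuable than refining the decision rule.

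Three questions remain open. We have not found the exponent for general costs, and our lower bound there is surely far from sharp. We have not closed the gap in Theorem 4. Finally, our lower bounds apply to untapered minimin with single moves, but our upper bounds do not.
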